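# BIBO stability under a sector condition: sharp limits on unbounded output operators for the semilinear heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar heat equation with friction and distributed input on a smooth bounded domain in $\mathbb R^d$, started at zero. The nonlinearity is only assumed to be locally Lipschitz and to satisfy a sector condition. Inputs are measured in $\mathrm L^\infty(\mathrm L^2)$. We prove BIBO stability for all output operators bounded on the energy space $X_{1/2}$; for $d\ge4$ this is an a priori estimate for pointwise bounded inputs. For $d\geq4$ the result is optimal: one smooth nonlinearity and one input make the state blow up in finite time in every $X_\alpha$ with $\alpha>\frac12$. If the gain is to be independent of the nonlinearity, the limit is $\alpha=\frac12$ for Dirichlet conditions and $d\ge2$, but $\alpha=0$ for Neumann conditions. In the Neumann case with $d\le3$, such a gain exists precisely when the output operator is bounded for the supremum norm.

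**Keywords.** BIBO stability, sector condition, semilinear heat equation, unbounded output operators

## 1 Introduction

This note asks how much regularity of a controlled heat equation is guaranteed by the sign of its nonlinearity. The question comes from funnel control [5], whose feasibility rests on Bounded-Input-Bounded-Output (BIBO) stability of the internal dynamics. When these dynamics are given by a partial differential equation, the answer decides which unbounded observations are allowed. For the linear theory we refer to [11] and [1].

Hastir, Hosfeld, Schwenninger and Wierzba [4] proved BIBO stability of semilinear systems under a global Lipschitz condition with a small constant. In [4, Section 5] they also treated the Neumann heat equation with nonlinearity $-x^3$ in dimension $d\le3$, for outputs bounded on $X_{1/2}=\mathrm H^1$. They expected their method to extend to all odd monomials, with a suitable space $X_\alpha$ in the fractional power scale. As the reason they pointed to the sector condition $\langle x,f(x)\rangle\le0$. Removing the global Lipschitz assumption is among their open problems.

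The estimates known to us fall into two groups. Comparison arguments bound the state in Lebesgue or supremum norms [6, 8, 15]. Bounds on derivatives require further structure, such as a growth restriction [10], two-sided polynomial bounds, or monotonicity up to a linear term [14, 7]. In particular, the usual energy argument for $\dot x=\Delta x-g(x)+u$ controls the primitive $G(s)$ of $g$ by $sg(s)$. This works for monomials, but it is not available under the sign condition $sg(s)\geq0$ alone.

We determine what this sign condition gives. The table lists exactly those $\alpha\in[0,1)$ for which inputs bounded in $\mathrm L^\infty(\mathrm L^2)$ keep the state, started at zero, bounded in $X_\alpha$. For $d\ge4$ the inputs are also assumed to be pointwise bounded, but no constant depends on that bound.

| | for each $g$, $d\le3$ | for each $g$, $d\ge4$ | uniformly in $g$ |
|---|---|---|---|
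| Dirichlet | $\alpha<1$ | $\alpha\le\frac12$ | $\alpha\le\frac12$ (for $d\ge2$) |
| Neumann | $\alpha<1$ | $\alpha\le\frac12$ | $\alpha=0$ |

The first column is elementary; to our knowledge the other two are new. Thus the space $X_{1/2}$ of [4] works for every nonlinearity in the sector, and for $d\ge4$ no smaller $X_\alpha$ does. Under the Neumann conditions of [4], the gain can nevertheless grow arbitrarily fast in every $X_\alpha$ with $\alpha>0$, even for $d=1$. The examples exploit that a non-monotone nonlinearity can store potential energy slowly and release it at once, at a spatial frequency of our choice. They use the fully distributed input $B=I$.

Several ingredients are borrowed. The positive result combines the Modica–Mortola inequality [9] with the principle that a Polyak–Łojasiewicz inequality makes a gradient flow input-to-state stable [12]. Thin absorption layers are familiar from flame propagation [2]. That a rapidly oscillating nonlinearity acts differently on flat and on sloped states was shown in [3]. Prescribing a trajectory and reading off the forcing term is a common device, see for instance [13].

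Section 2 fixes the setting. Section 3 contains the estimate in $X_{1/2}$, and Section 4 shows its optimality. Uniform gains under Neumann conditions are studied in Section 5. Section 6 lists what remains open.

## 2 BIBO stability of the heat equation under a sector condition

Let $\Omega\subset\mathbb R^d$ be a bounded, connected open set with smooth boundary, and let $X=\mathrm L^2(\Omega;\mathbb R)$. Let $A=\Delta-I$ with either Dirichlet or Neumann boundary conditions, and let $(T(t))_{t\geq0}$ be its semigroup. The friction term $-I$ makes $-A$ coercive.

We write $X_\alpha=D((-A)^\alpha)$ and $\|x\|_\alpha=\|(-A)^\alpha x\|_X$. These norms increase with $\alpha$, and $X_\alpha\hookrightarrow\mathrm H^{2\alpha}(\Omega)$ for $0\le\alpha\le1$. Moreover $\|x\|_{1/2}^2=\|x\|_0^2+\|\nabla x\|_0^2$. The letter $\alpha$ always denotes a number in $[0,1)$, and $B_r$ is the open ball of radius $r$ about the origin.

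**Definition 2.1 (Sector class).** Let $\mathcal S$ be the set of locally Lipschitz functions $g:\mathbb R\to\mathbb R$ with $sg(s)\ge0$ for all $s$. For $g\in\mathcal S$ we consider

$$\dot x=\Delta x-x-g(x)+u,\qquad x(0)=0.\tag{1}$$

An *input* is a function $u\in\mathrm L^\infty(\mathbb R_{\ge0};X)$, and $\|u\|$ denotes its norm in this space. If $d\ge4$, we also require $u\in\mathrm L^\infty((0,t)\times\Omega)$ for all $t$. A *solution* satisfies (1) almost everywhere and lies in $\mathrm H^1(0,t;X)\cap\mathrm L^2(0,t;X_1)\cap\mathrm L^\infty((0,t)\times\Omega)$ for all $t$.

**Lemma 2.2.** *For every $g\in\mathcal S$ and every input there is a unique solution. It belongs to $\mathcal C(\mathbb R_{\geq0};X_\alpha)$ and satisfies $\|x(t)\|_0\le\|u\|$. If $d\le3$, then $\|x(t)\|_{\mathrm L^\infty}\le c_\infty\|u\|$, where $c_\infty$ does not depend on $g$, $u$ or $t$.*

*Proof.* Put $w(t)=\int_0^tT(t-s)|u(s)|\,\mathrm ds\ge0$. Then $\|w(t)\|_0\le\|u\|$, and $w$ is pointwise bounded on finite time intervals. For $d\le3$ we have $\|w(t)\|_{\mathrm L^\infty}\le c_\infty\|u\|$, because $X_\beta\hookrightarrow\mathrm L^\infty$ for $\frac d4<\beta<1$ and $\|(-A)^\beta T(t)\|\le Kt^{-\beta}\mathrm e^{-t/2}$.

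On a given finite time interval, replace $g$ by a globally Lipschitz element of $\mathcal S$ that agrees with $g$ on $[-\sup w,\sup w]$. The modified equation has a mild solution $x$, which lies in $\mathrm H^1(X)\cap\mathrm L^2(X_1)$ by maximal regularity. On $\{x>w\}$ we have $g(x)\ge0$, so testing the equation for $x-w$ with $(x-w)_+$ gives $x\le w$. Likewise $-x\le w$. Hence $x$ solves (1).

Uniqueness follows from Gronwall's inequality. Continuity in $X_\alpha$ follows since $u-g(x)\in\mathrm L^\infty_{\rm loc}(\mathbb R_{\ge0};X)$. ∎

**Definition 2.3 (Gains).** For a Banach space $Y$ and $C\in\mathcal L(X_\alpha,Y)$ set

$$\gamma_{g,C}(r)=\sup\{\|Cx(t)\|_Y:\ t\ge0,\ \|u\|\le r\},\qquad \Gamma_C=\sup_{g\in\mathcal S}\gamma_{g,C}(1).$$

System (1) with output $Cx$ is *BIBO stable* if $\gamma_{g,C}(r)<\infty$ for all $r>0$. We call $\Gamma_C$ the *uniform gain*. If $C$ is the identity of $X_\alpha$, we write $\gamma_{g,\alpha}$ and $\Gamma_\alpha$.

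**Remark 2.4.**

1. The class $\mathcal S$ is invariant under $g\mapsto\lambda g(\cdot/\lambda)$ for $\lambda>0$. Hence $\sup_g\gamma_{g,C}(r)=r\,\Gamma_C$.
2. If $\gamma_{g,\alpha}(r)=\infty$, the uniform boundedness principle gives a scalar output $C\in\mathcal L(X_\alpha,\mathbb R)$ with $\gamma_{g,C}(r)=\infty$. The same applies to $\Gamma_\alpha$.
3. For $d\le3$, Lemma 2.2 bounds $g(x)$ pointwise in terms of $g$ and $\|u\|$. Thus $\gamma_{g,\alpha}(r)<\infty$ for all $\alpha<1$.
4. Let $h$ be locally Lipschitz with $sh(s)\ge s^2$ for large $|s|$, for example an odd monomial. Then $h(s)=s+g(s)+\tilde h(s)$ with $g\in\mathcal S$ and $\tilde h$ bounded. So $\dot x=\Delta x-h(x)+u$ is of the form (1) with input $u-\tilde h(x)$, and our BIBO results cover it.
5. Call a function $x(t,\zeta)$ on a compact time interval *regular* if it is Lipschitz in $t$, is $\mathcal C^2$ in $\zeta$ with bounded derivatives, and satisfies the boundary condition. A regular function with $x(0)=0$ is, on that interval, the solution for the input $u=\dot x-\Delta x+x+g(x)$. All our examples arise in this way.

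## 3 Sectorial nonlinearities and BIBO stability in $X_{1/2}$

For $g\in\mathcal S$ put

$$G(s)=\int_0^sg\ge0,\qquad G^*(\rho)=\max\{G(\rho),G(-\rho)\},\qquad V(x)=\tfrac12\|x\|_{1/2}^2+\int_\Omega G(x)\,\mathrm d\zeta .$$

The next lemma bounds the energy $V$ by its gradient without comparing $G(s)$ to $sg(s)$.

**Lemma 3.1.** *There is a constant $K$, independent of $g\in\mathcal S$, with the following property. Let $x\in X_1\cap\mathrm L^\infty(\Omega)$ with $\|x\|_0\le r$, where $r>0$, and let $F=-Ax+g(x)$. Then*

$$V(x)\le K\|F\|_0^2+H(r),$$

*where $H=0$ in the Dirichlet case and $H(r)=2|\Omega|\,G^*\big(r\sqrt{2/|\Omega|}\big)$ in the Neumann case.*

*Proof.* From $\|x\|_{1/2}^2\le\langle F,x\rangle$ we get $\|x\|_{1/2}\le\|F\|_0$. It remains to estimate $E=\int_\Omega G(x)\,\mathrm d\zeta$.

For $\eta>0$ let $Q=(G+\eta^2)^{1/2}$ and $\Psi(s)=\operatorname{sgn}(s)(Q(s)-\eta)$. Then $\Psi$ is $\mathcal C^1$, $\Psi(0)=0$, $\Psi'=|g|/(2Q)$ and $|\Psi|\le\sqrt G$. Since $x\Psi(x)\geq0$,

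$$\|F\|_0E^{1/2}\ge\langle F,\Psi(x)\rangle\ge\int_\Omega|g(x)|\Big(\frac{|\nabla x|^2}{2Q(x)}+Q(x)-\eta\Big)\ge\int_\Omega|g(x)|\big(\sqrt2\,|\nabla x|-\eta\big).$$

Letting $\eta\to0$ yields

$$\sqrt2\,\|\nabla G(x)\|_{\mathrm L^1}\le\|F\|_0E^{1/2}.\tag{2}$$

In the Dirichlet case, Poincaré's inequality in $\mathrm W_0^{1,1}(\Omega)$ gives $E\le c\|\nabla G(x)\|_{\mathrm L^1}$. Hence $E\le\frac12c^2\|F\|_0^2$.

In the Neumann case put $\rho=r\sqrt{2/|\Omega|}$. By Chebyshev's inequality, $|x|\le\rho$ on at least half of $\Omega$, and there $(G(x)-G^*(\rho))_+$ vanishes. Poincaré's inequality for this function and (2) give

$$E\le|\Omega|G^*(\rho)+c\|F\|_0(E/2)^{1/2}.$$

Hence $E\le H(r)+\frac12c^2\|F\|_0^2$. ∎

**Theorem 3.2.** *Let $d\ge1$ and $g\in\mathcal S$. For every input with $\|u\|\le r$ and all $t\ge0$,*

$$\|x(t)\|_{1/2}^2\le2Kr^2+2H(r),$$

*with $K$ and $H$ from Lemma 3.1. Consequently, (1) is BIBO stable for every $C\in\mathcal L(X_{1/2},Y)$. Under Dirichlet conditions, $\Gamma_{1/2}<\infty$.*

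*Proof.* By the regularity of $x$, the function $t\mapsto V(x(t))$ is absolutely continuous. Since $\dot x=u-F$, Lemmas 2.2 and 3.1 give, almost everywhere,

$$\dot V=\langle F,u-F\rangle\le\tfrac12\big(r^2-\|F\|_0^2\big)\le\frac1{2K}\big(Kr^2+H(r)-V\big).\tag{3}$$

As $V(x(0))=0$, it follows that $V(x(t))\le Kr^2+H(r)$. ∎

**Remark 3.3.** For $d\ge4$ and arbitrary $u\in\mathrm L^\infty(\mathbb R_{\ge0};X)$, there is a weak solution with $g(x)\in\mathrm L^1_{\rm loc}$ that obeys the same bound. Indeed, let $x_n$ be the solutions for the truncations of $u$ at height $n$. By (3), on finite time intervals they are bounded in $\mathrm L^\infty(X_{1/2})\cap\mathrm H^1(X)$. So a subsequence converges almost everywhere. Testing with $x_n$ bounds $\iint x_ng(x_n)$, and

$$|g(x_n)|\le\max_{|s|\le M}|g(s)|+x_ng(x_n)/M\qquad(M>0).$$

Thus $g(x_n)$ is equi-integrable and we can pass to the limit. We do not claim uniqueness of such solutions.

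## 4 Loss of BIBO stability beyond $X_{1/2}$

The building block is a thin absorption layer just below the level $1$. For $0<\varepsilon\le\frac16$ define

$$b_\varepsilon(s)=\varepsilon^{-2}\max\{0,\ \varepsilon-|s-1+\varepsilon|\},\qquad\varrho(\zeta)=(\varepsilon^2+|\zeta|^2)^{1/2}.$$

Then $b_\varepsilon$ is supported in $[1-2\varepsilon,1]$, has integral $1$ and is at most $1/\varepsilon$. On $[1-\varepsilon,1]$ it equals $\varepsilon^{-2}(1-s)$, so a flat state at level $1$ is unstable at the rate $\varepsilon^{-2}$. We push a cone through the layer, flatten part of it onto this level, and let an oscillating perturbation grow there.

**Lemma 4.1.** *There are $\varepsilon_0\in(0,\frac16]$ and $K>0$, depending only on $d$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. There is a function $W=W_\varepsilon:(-\infty,5]\times\mathbb R^d\to[0,6]$, Lipschitz in $t$ and $\mathcal C^2$ in $\zeta$ with bounded derivatives, with these properties.*

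1. *$W=0$ if $t\le0$ or $|\zeta|\ge3$, and $W=6$ if $t\ge4$ and $|\zeta|\le\frac14$.*
2. *The residual $U=\partial_tW-\Delta W+b_\varepsilon(W)$ satisfies $|U|\le K/\varrho$.*
3. *Let $1<\sigma<2$, $m>0$ and $B_{3R}\subset\Omega$. If $v\in\mathrm H^\sigma(\Omega)$ and $v-mW(5,\cdot/R)$ is constant on $\{R/2<|\zeta|<3R/4\}$, then*
$$\|v\|_{\mathrm H^\sigma(\Omega)}\ge c\,mR^{d/2-\sigma}\,\frac{\varepsilon^{1-\sigma}}{\log(1/\varepsilon)},$$
*where $c>0$ depends only on $\sigma$ and $\Omega$.*

*Proof.* Write $b=b_\varepsilon$. All constants and cut-off functions below are independent of $\varepsilon$.

*Step 1: crossing the layer.* Let $\phi$ solve

$$\phi'=\Big(1+2\int_0^\phi b\Big)^{1/2},\qquad\phi(0)=0.$$

Then $\phi''=b(\phi)$, $1\le\phi'\le\sqrt3$, and $\phi(s)=s$ for $s\le\frac23$. Let $\psi=\phi$ on $[\frac12,\infty)$. On $(-\infty,\frac12]$ let $\psi$ be a fixed smooth nondecreasing function that vanishes on $(-\infty,0]$ and equals $s$ near $\frac12$. Then $|\psi'|\le K$ and $|\psi''-b(\psi)|\le K$. Moreover $0\le\psi\le6$ on $(-\infty,3]$.

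For $t\le3$ put $W=\psi(t-\varrho)$. As $|\nabla\varrho|^2=1-\varepsilon^2/\varrho^2$,

$$U=\psi'\,(1+\Delta\varrho)+\big(b(\psi)-\psi''\big)|\nabla\varrho|^2+b(\psi)\,\frac{\varepsilon^2}{\varrho^2}.$$

We have $0\le\Delta\varrho\le d/\varrho$ and $b\le1/\varepsilon$. Also $\varepsilon\le\varrho\le3$ on the support of $U$. Hence $|U|\le K/\varrho$. Dropping the bounded term $\partial_tW$, the function $W_3=W(3,\cdot)$ satisfies $|-\Delta W_3+b(W_3)|\le K/\varrho$.

*Step 2: forming two plateaus.* On $B_1$ we have $W_3\ge3-\varrho>1$. There, consequently, $b(W_3)=0$, $|\nabla W_3|\le K$ and $|\Delta W_3|\le K/\varrho$.

Choose $\chi\in\mathcal C_c^\infty(B_1;[0,1])$ with $\chi=1$ on $B_{3/4}$. Choose a smooth $Z:\mathbb R^d\to[1,6]$ with $Z=6$ on $B_{1/4}$ and $Z=1$ outside $B_{1/2}$. For $3\le t\le4$ put

$$W=W_3+(t-3)\,\chi\,(Z-W_3).$$

On $B_1$ the values stay in $[1,6]$, so $b(W)=0$ and $|U|\le K/\varrho$. Outside $B_1$ we have $W=W_3$, and the same bound holds by Step 1.

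Set

$$\tau=\varepsilon^2\log\frac1{2\varepsilon}<1,\qquad k=\tau^{-1/2},$$

and note that $\varepsilon k\le1$. For $4\le t\le5-\tau$ let $W=W_4:=W(4,\cdot)$. The bound on $U$ persists. On the annulus $\mathcal A=\{\frac12<|\zeta|<\frac34\}$ we have $W_4=1$.

*Step 3: releasing the energy.* Fix $\chi_1\in\mathcal C_c^\infty(\mathcal A;[0,1])$ equal to $1$ on some ball $D'$. For $0\le t\le\tau$ define

$$a(t)=\varepsilon^2\big(\mathrm e^{t/\varepsilon^2}-1\big),\qquad e(t,\zeta)=1+\mathrm e^{-k^2t}\cos(k\zeta_1),\qquad P=a\chi_1e,$$

and put $W(5-\tau+t)=W_4-P(t)$.

Here $a(\tau)=\frac\varepsilon2-\varepsilon^2\in[\frac\varepsilon3,\frac\varepsilon2]$. So $0\le P\le\varepsilon$, and $b(W)=\varepsilon^{-2}P$ on $\mathcal A$. Since $\dot a=\varepsilon^{-2}a+1$ and $\partial_te=\Delta e$, we find on $\mathcal A$

$$U=-\chi_1e+a\,\big(e\Delta\chi_1+2\,\partial_1\chi_1\,\partial_1e\big).$$

This is bounded by $K(1+\varepsilon+\varepsilon k)\le3K$. Assertions 1 and 2 are proved.

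*Step 4: the lower bound.* On $D'$ we have

$$\partial_1W(5,\zeta)=a(\tau)\,\mathrm e^{-1}k\sin(k\zeta_1).$$

Let $D$ be the concentric ball of half the radius, and let $h=(\pi/k,0,\dots,0)$. If $\varepsilon_0$ is small, then $D+h\subset D'$ and $\|\sin(k\zeta_1)\|_{\mathrm L^2(D)}\ge c$. The shift by $h$ reverses the sign of the sine, so

$$\|\partial_1v(\cdot+Rh)-\partial_1v\|_{\mathrm L^2(RD)}\ge c\,mR^{d/2-1}\varepsilon k.$$

Extend $v$ to $\mathbb R^d$ and apply Plancherel's theorem. This bounds the left-hand side by $c'|Rh|^{\sigma-1}\|v\|_{\mathrm H^\sigma(\Omega)}$. Thus $\|v\|_{\mathrm H^\sigma(\Omega)}\geq c\,mR^{d/2-\sigma}\varepsilon k^\sigma$. Assertion 3 follows from $\varepsilon k^\sigma\ge\varepsilon^{1-\sigma}/\log(1/\varepsilon)$. ∎

For $d\ge4$, infinitely many blocks can be stacked to an infinite total height at finite cost.

**Theorem 4.2.** *Let $d\ge4$, with Dirichlet or Neumann conditions.*

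1. *There exist an odd function $g\in\mathcal S\cap\mathcal C^\infty(\mathbb R)$, a time $t_*>0$ and $u\in\mathrm L^\infty(0,t_*;X)$, pointwise bounded on $(0,t)\times\Omega$ for each $t<t_*$, such that the solution of (1) on $[0,t_*)$ satisfies*
$$\lim_{t\nearrow t_*}\|x(t)\|_\alpha=\infty\qquad\text{for every }\alpha\in(\tfrac12,1).$$
*In particular, for every such $\alpha$, BIBO stability fails for some $C\in\mathcal L(X_\alpha,\mathbb R)$.*
2. *Let $d\ge5$, $\alpha\in(\frac12,1)$ and $(p-1)(d-4)>\frac{4\alpha}{2\alpha-1}$. Then the same holds for this $\alpha$ with a nonlinearity satisfying $|g(s)|\le K(1+|s|^p)$.*

*Proof.* After a translation, assume $B_{3R_1}\subset\Omega$ with $R_1\le1$. Put

$$R_j=12^{1-j}R_1,\quad m_j=j^{-1}R_j^{2-d/2},\quad s_j=6\sum_{i<j}m_i,\quad t_*=5R_1^2,\quad t_j=t_*-5R_j^2 .$$

Since $m_j\ge1/j$, we have $s_j\to\infty$. Let $\varepsilon_j\le\varepsilon_0$ be numbers to be chosen later. Denote by $W_j$ and $U_j$ the functions $W_{\varepsilon_j}$ and $U$ of Lemma 4.1, evaluated at $((t-t_j)/R_j^2,\ \zeta/R_j)$. Define

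$$x=\sum_{j\ge1}m_jW_j,\qquad b(s)=\sum_{j\ge1}m_jR_j^{-2}\,b_{\varepsilon_j}\Big(\frac{s-s_j}{m_j}\Big).$$

The $j$-th summand of $b$ is supported in $(s_j,s_{j+1})$. On $[0,t]$ with $t<t_*$ only finitely many $W_j$ are nonzero, so $x$ is regular there. Since $\|m_jW_j(t)\|_0\le KR_j^2$, we also have $x\in\mathcal C([0,t_*];X)$.

Fix $(t,\zeta)$ with $t<t_*$. Let $j$ be the largest index with $t\ge t_j$ and $|\zeta|<3R_j$; if there is none, all terms vanish.

- For $i>j$ we have $W_i=0$.
- For $i<j$ we have $t\ge t_{i+1}>t_i+4R_i^2$ and $|\zeta|<3R_{i+1}=R_i/4$, so $W_i=6$ near $(t,\zeta)$.

Hence $x=s_j+m_jW_j\in[s_j,s_{j+1}]$ and $b(x)=m_jR_j^{-2}b_{\varepsilon_j}(W_j)$. It follows that, almost everywhere,

$$\dot x-\Delta x+b(x)=\sum_{j\geq1}m_jR_j^{-2}U_j,$$

with at most one nonzero term at each point. As $|\zeta|^{-1}\in\mathrm L^2(B_3)$, Lemma 4.1 gives

$$\|\dot x-\Delta x+b(x)\|_0^2\le K\sum_jm_j^2R_j^{d-4}=K\sum_jj^{-2}<\infty .$$

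Mollifying each summand of $b$, we obtain an odd $g\in\mathcal S\cap\mathcal C^\infty(\mathbb R)$ with $|g-b|\le1$ on $\mathbb R_{\ge0}$. Then $u=\dot x-\Delta x+x+g(x)$ has the required properties, and $x$ is the corresponding solution.

Suppose that $\|x(t)\|_\alpha$ stays bounded along some sequence $t\nearrow t_*$. Then $x(t_*)\in X_\alpha\subset\mathrm H^\sigma(\Omega)$, where $\sigma=2\alpha$. On $\{R_j/2<|\zeta|<3R_j/4\}$ we have $x(t_*)=s_j+m_jW_j(t_*)$. By assertion 3 of Lemma 4.1, the sequence

$$j^{-1}R_j^{2-\sigma}\,\frac{\varepsilon_j^{1-\sigma}}{\log(1/\varepsilon_j)}\tag{4}$$

is then bounded. For $\varepsilon_j=\varepsilon_0\mathrm e^{-j^2}$ this is false for every $\sigma>1$. Together with Remark 2.4(2), this proves assertion 1.

Under the hypothesis of assertion 2 we can choose $\beta$ with

$$\frac{2-\sigma}{\sigma-1}<\beta<\frac{(p-1)(d-4)}2-2 .$$

Take $\varepsilon_j=\varepsilon_0R_j^\beta$. By the first inequality, (4) is unbounded. By the second, the $j$-th summand of $b$ is at most $\varepsilon_0^{-1}m_jR_j^{-2-\beta}\le Km_j^p$. On its support we have $s\ge m_j/2$. Hence $b(s)\le Ks^p$ for $s\geq0$. ∎

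A single block settles the uniform question for Dirichlet conditions, including the dimensions two and three.

**Corollary 4.3.** *Under Dirichlet conditions and for $d\ge2$, we have $\Gamma_\alpha<\infty$ if and only if $\alpha\le\frac12$.*

*Proof.* Sufficiency follows from Theorem 3.2. For necessity, let $\alpha>\frac12$ and fix $R$ with $B_{3R}\subset\Omega$. Take $x=W_\varepsilon(t/R^2,\zeta/R)$, and let $g$ be the odd extension of $R^{-2}b_\varepsilon$ from $\mathbb R_{\geq0}$. The associated input satisfies

$$\|u\|\le K\big(1+\|1/\varrho\|_{\mathrm L^2(B_3)}\big)\le K'\sqrt{\log(1/\varepsilon)},$$

while $\|x(5R^2)\|_\alpha\ge c\,\varepsilon^{1-2\alpha}/\log(1/\varepsilon)$. Let $\varepsilon\to0$ and use Remark 2.4(1). ∎

**Remark 4.4.** For $d=1$ we have $\|1/\varrho\|_{\mathrm L^2}\le K\varepsilon^{-1/2}$, and the same argument gives $\Gamma_\alpha=\infty$ for $\alpha>\frac34$.

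## 5 Uniform gains under Neumann boundary conditions

In this section $A$ carries Neumann conditions and $d\ge1$ is arbitrary. Constant states are now admissible. They can be lifted through a dense sequence of absorption layers, one layer at a time, with a bounded input. A sloped state then feels the average of these layers, which may be arbitrarily strong.

**Proposition 5.1.** *Let $y\in X_\alpha$ with $0\le y\le1$, and let $\eta>0$. There exist $b\in\mathcal C_c^\infty((0,1))$ with $b\ge0$ and regular functions $x^\uparrow$, $x^\downarrow$ with values in $[0,1]$ such that:*

1. *both satisfy $\|\dot x-\Delta x+b(x)\|_0\le1$ at almost all times;*
2. *$x^\uparrow$ leads from the constant $0$ to the constant $1$;*
3. *$x^\downarrow$ leads from the constant $1$ to a state $y'$ with $\|y'-y\|_\alpha<\eta$.*

*Proof. Step 1: an averaged descent.* There is a nonconstant finite linear combination $z_0$ of Neumann eigenfunctions with

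$$0<z_0<1\ \text{ on }\overline\Omega,\qquad\|1-z_0-y\|_\alpha<\eta/3 .$$

To obtain it, take $\frac12+(1-\lambda)\mathrm e^{\lambda\Delta}(\frac12-y)$ with small $\lambda>0$. Its values lie in $[\frac\lambda2,1-\frac\lambda2]$, and its eigenfunction expansion converges uniformly and in $X_\alpha$. Truncate the expansion, and add a small multiple of a nonconstant eigenfunction if necessary.

Let $z(t)=\mathrm e^{t\Delta}z_0$. Then $0<z<1$, and each $z(t)$ is nonconstant and real analytic in $\Omega$. In particular $\nabla z(t)\neq0$ almost everywhere, and the level sets of $z_0$ are null sets.

Put $\mu=\frac14|\Omega|^{-1/2}$. For $\kappa>0$ define

$$\bar b(s)=\kappa(1-s),\qquad a(t)=\frac\mu\kappa\big(\mathrm e^{\kappa t}-1\big),\qquad t_1=\frac1\kappa\log\Big(1+\frac\kappa\mu\Big),\qquad\bar x=1-az .$$

On $[0,t_1]$ we have $0<\bar x\le1$, with $\bar x<1$ for $t>0$, and

$$\partial_t\bar x-\Delta\bar x+\bar b(\bar x)=-\mu z,\qquad\bar x(0)=1,\qquad\bar x(t_1)=1-z(t_1).\tag{5}$$

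Since $t_1\to0$ as $\kappa\to\infty$, we can fix $\kappa$ such that $\|\bar x(t_1)-y\|_\alpha<2\eta/3$.

*Step 2: the nonlinearity.* Fix a smooth $1$-periodic function $\omega\ge0$ of mean $1$ that vanishes near the integers. For $\delta=1/n$, $n\in\mathbb N$, define

$$b(s)=\bar b(s)\,\omega(s/\delta)\quad\text{for }s\in[0,1],$$

and $b=0$ elsewhere. Then $b\in\mathcal C_c^\infty((0,1))$, $0\le b\le\kappa\|\omega\|_\infty$ and $\|b'\|_\infty=O(1/\delta)$. Moreover $b$ vanishes at all multiples of $\delta$. The parameter $\delta$ is chosen last, and all $O$-terms below are uniform in $(t,\zeta)$.

*Step 3: the ascent.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The distribution function of $z_0$ is uniformly continuous. So we can fix $\ell\in(0,1)$ such that

$$\kappa\|\omega\|_\infty\,\big|\{t-\ell<z_0<t\}\big|^{1/2}\le\tfrac12\qquad\text{for all }t .$$

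For $j=0,\dots,n-1$ consider

$$x(t,\zeta)=j\delta+\delta\,\vartheta\Big(\frac{t-z_0(\zeta)}\ell\Big),\qquad0\le t\le2 .$$

This function satisfies the Neumann condition and leads from the constant $j\delta$ to the constant $(j+1)\delta$. Outside $\{t-\ell<z_0<t\}$ we have $b(x)=0$, so $\|b(x)\|_0\le\frac12$. Also $\dot x-\Delta x=O(\delta)$. For small $\delta$, concatenating these $n$ pieces gives $x^\uparrow$.

*Step 4: the descent.* Let $\mathcal O=\{(t,\zeta)\in(0,t_1]\times\Omega:\nabla z(t,\zeta)\ne0\}$. Take smooth functions $0\le\theta_i\le1$ with compact support in $\mathcal O$ that increase to $1$ on $\mathcal O$.

The continuous functions $t\mapsto\|(1-\theta_i)\bar b(\bar x)\|_0$ decrease to $0$ at every $t\in[0,t_1]$. For $t=0$ this holds because $\bar b(1)=0$. By Dini's theorem we can fix $\theta=\theta_i$ with

$$\|\omega-1\|_\infty\,\|(1-\theta)\bar b(\bar x)\|_0\le\tfrac14\qquad\text{on }[0,t_1].$$

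Let $\Xi$ be $1$-periodic with $\Xi''=\omega-1$, and define

$$q=\frac{\theta\,\bar b(\bar x)}{|\nabla\bar x|^2},\qquad x^\downarrow=\bar x+\delta^2q\,\Xi(\bar x/\delta).$$

The function $q$ is smooth and independent of $\delta$. Its support is a compact subset of $\mathcal O$, on which $0<\bar x<1$. Thus for small $\delta$ the function $x^\downarrow$ is regular, starts at $1$ and has values in $[0,1]$. Furthermore,

$$(\partial_t-\Delta)\big(\delta^2q\,\Xi(\bar x/\delta)\big)=-\theta\,\bar b(\bar x)\big(\omega(\bar x/\delta)-1\big)+O(\delta),\qquad b(x^\downarrow)=b(\bar x)+O(\delta).$$

Together with (5) this yields

$$\partial_tx^\downarrow-\Delta x^\downarrow+b(x^\downarrow)=-\mu z+(1-\theta)\,\bar b(\bar x)\big(\omega(\bar x/\delta)-1\big)+O(\delta).$$

The norm of the right-hand side in $X$ is at most $\frac12+O(\delta)$.

Finally, $x^\downarrow(t_1)-\bar x(t_1)$ is $O(\delta^2)$ in $X$ and $O(1)$ in $X_1$. By interpolation it is $O(\delta^{2-2\alpha})$ in $X_\alpha$. Choosing $\delta$ small completes the proof. ∎

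**Theorem 5.2.** *Assume Neumann conditions. Let $C\in\mathcal L(X_\alpha,Y)$ and*

$$N(C)=\sup\{\|Cy\|_Y:\ y\in X_\alpha,\ |y|\le1\}\in[0,\infty].$$

*Then*

$$\Gamma_C\ge\frac{N(C)}{3(1+|\Omega|^{1/2})}\quad\text{for all }d,\qquad\Gamma_C\le c_\infty N(C)\quad\text{for }d\le3 .$$

*In every dimension, $\Gamma_\alpha<\infty$ if and only if $\alpha=0$.*

*Proof.* Let $y\in X_\alpha$ with $0\le y\le1$. Apply Proposition 5.1, and let $g$ be the odd extension of $b$ from $\mathbb R_{\geq0}$. The concatenation of $x^\uparrow$ and $x^\downarrow$ solves (1) for an input with $\|u\|\le1+|\Omega|^{1/2}$, where the second term accounts for the friction. By Remark 2.4(1), letting $\eta\to0$ gives

$$\|Cy\|_Y\le(1+|\Omega|^{1/2})\,\Gamma_C .$$

A function with $|y|\le1$ can be written as $2\cdot\frac{1+y}2-1$, which proves the lower bound. The upper bound and $\Gamma_0\le1$ follow from Lemma 2.2.

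Now let $\alpha>0$, and take a nonzero $\chi\in\mathcal C_c^\infty(\Omega;[0,1])$. The functions $\chi\sin^2(k\zeta_1)$, $k\in\mathbb N$, have values in $[0,1]$ and no convergent subsequence in $X$. Since $X_\alpha$ embeds compactly into $X$, they are unbounded in $X_\alpha$. Hence $\Gamma_\alpha=\infty$. ∎

For $d\le3$, point observations therefore have a uniform gain, whereas the $\mathrm H^1$-valued output of [4] has none. The next result shows that, even for a single nonlinearity, the term $H(r)$ in Theorem 3.2 cannot be replaced by any function of $r$ chosen in advance.

**Corollary 5.3.** *Assume Neumann conditions, and let $(M_n)_{n\ge1}$ be any sequence of positive numbers. There is an odd $g\in\mathcal S\cap\mathcal C^\infty(\mathbb R)$ such that*

$$\gamma_{g,\alpha}\big(1+n|\Omega|^{1/2}\big)\ge M_n\qquad\text{for all }\alpha\in(0,1)\text{ and }n\ge1/\alpha .$$

*Proof.* Put $\alpha_n=1/(n+1)$. As in the previous proof, choose $y_n$ with

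$$0\le y_n\le1,\qquad\|y_n\|_{\alpha_n}\ge M_n+n|\Omega|^{1/2}+1 .$$

Let $b_n$ be given by Proposition 5.1 for $y_n$, $\alpha_n$ and $\eta=1$. Let $g$ be odd with $g(s)=\sum_nb_n(s-n+1)$ for $s\ge0$.

Follow the shifted ascents for $b_1,\dots,b_n$ up to the constant $n$, and then the shifted descent for $b_n$. This trajectory takes values in $[0,n]$, so its input satisfies $\|u\|\le1+n|\Omega|^{1/2}$. It ends within distance $1$ of $n-1+y_n$ in $X_{\alpha_n}$. Since the constant $1$ has norm $|\Omega|^{1/2}$ in that space, the final state has norm at least $M_n$ there. The claim follows because $\alpha\geq\alpha_n$. ∎

## 6 Conclusion and perspectives

For the scalar heat equation, the sector condition alone gives BIBO stability for outputs bounded on $X_{1/2}$, without any growth or monotonicity assumption. For $d\geq4$ the exponent $\frac12$ cannot be raised. The dependence of the gain on the nonlinearity is decided by the boundary condition. Dirichlet conditions give a linear gain in $X_{1/2}$ that is valid for the whole sector. Under Neumann conditions and for $d\le3$, the only uniform gains are those supplied by the comparison principle.

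Three questions are left open. For $d=1$ and Dirichlet conditions we have not decided whether $\Gamma_\alpha$ is finite for $\frac12<\alpha\le\frac34$. We do not know whether the growth condition in Theorem 4.2(2) is optimal. Finally, our examples need an infinite-dimensional input space. For funnel control it would be useful to know whether similar obstructions occur with a single input channel.
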